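# The Statistical Price of Monotonic Transformation Invariance in Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) methods built on normalized gradients are unaffected by monotonic transformations of the task losses. They are motivated by the view that the available losses are distortions of ideal, correctly scaled ones, yet they discard the correct scale along with the distortion. We study what this costs when the ideal losses are the negative log-likelihoods of independent datasets that share a parameter in $\mathbb R^d$ with a Gaussian prior.

We show that the scale survives in the level sets. For a smooth, possibly nonconvex loss with a large Laplacian, the mean curvature of the level set through a posterior sample approximates the norm of the ideal gradient. Weighting normalized gradients by an estimate of this curvature gives an exactly invariant method.

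Suppose that there are at most $d$ tasks, that each holds a small share of the total information, and that their Laplacians are large and Lipschitz. If the ideal sum is locally well conditioned, then from a warm start the method samples the ideal posterior with dimension-free error, even when every task is nonconvex. If each task is well conditioned, no warm start is needed and the risk is within a factor $1+O(1/d)$ of the Bayes risk, for task scales spread over a range exponential in $d$. No invariant method improves on this order. On the same class, the Direction-based Bargaining Solution can lose an exponentially large factor.

## 1 Introduction

A model trained on several tasks must weigh their losses against each other, and the numbers those losses report are rarely comparable. Murthy et al. (2025) suggest regarding the available losses as monotonic, possibly nonaffine, distortions of unknown *ideal* losses. Their method, `DiBS-MTL`, adapts the Direction-based Bargaining Solution (`DiBS`) of Gupta et al. (2025). It uses only normalized gradients, so no such distortion affects it.

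An invariant method behaves as it would on the ideal losses, but it need not make good use of them. The ideal scales say which tasks are informative and which are mostly noise, and normalization removes them. The damage appears permanent: Gupta et al. (2025) prove that no algorithm that sees only directions can find the Nash or Kalai–Smorodinsky solution of every game.

That obstruction concerns arbitrary losses, whereas training losses come from data. We take the ideal losses to be the negative log-likelihoods of a well-specified model, in which $N$ independent datasets share a parameter in $\mathbb R^d$ drawn from a Gaussian prior. Correct scaling then has a precise meaning, because the plain sum of the ideal losses determines the posterior. We ask three questions.

1. *Do the level sets of a loss retain its ideal scale?*

   **Contribution 1.** In high dimension they do. Consider a smooth loss whose average Hessian eigenvalue is comparable to its smoothness constant. At the true parameter, and at posterior samples, its normalized gradient times the mean curvature of its level set equals the ideal gradient up to relative error $O(d^{-1/2})$ in probability. No convexity is needed (Theorem 1).

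2. *Can an invariant method learn as well as one that knows the ideal losses?*

   **Contribution 2.** We propose `Curv-MTL`, which uses one normalized gradient and one directional derivative of it per task and step. Suppose that $N\le d$, that each task holds a small share of the information, that the Laplacians are large and Lipschitz, and that the ideal *sum* is locally well conditioned. From a warm start, `Curv-MTL` approaches the local minimizer of that sum. With added noise, it samples the ideal posterior with dimension-free error. All tasks may be nonconvex (Theorem 2).

   **Contribution 3.** Suppose also that each task is well conditioned and that the scales span a range of at most $e^{cd}$. Then an invariant method needs no warm start, and its risk is at most $1+O(1/d)$ times that of the best estimator with access to the raw data and the model (Theorem 3).

3. *What cost is unavoidable, and do existing methods achieve it?*

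   **Contribution 4.** Every invariant method loses a factor $1+\Omega(1/d)$ on this class, and with only two tasks the factor is unbounded. The solutions of `DiBS` and `1-step DiBS-MTL` can lose a factor exponential in $d$ on problems covered by Theorem 3 (Theorem 4).

## 2 On related work and a statistical model of ideal losses

### 2.1 Related literature

**Loss balancing.** Kendall et al. (2018) treat task losses as likelihoods and learn one noise scale per task. Nash-MTL (Navon et al., 2022) and the methods of Chen et al. (2026) and Subedi (2026) are designed to withstand rescaling. The theory of gradient aggregation mainly establishes Pareto stationarity (Hu et al., 2026; Zhao, 2026), which does not say which Pareto point generalizes. For classification tasks with a shared optimum, Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) show that adapting to unknown task quality can be impossible. To our knowledge, no earlier work bounds the risk of a transformation invariant method against that of ideal training for general likelihoods.

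**Unknown variances.** The closest statistical results concern estimating a common mean from Gaussians with unknown variances. Chierichetti et al. (2014) match the known-variance error, with the best observation removed, up to a constant when $d=\Omega(\log N)$. Compton and Valiant (2024) do so up to logarithms when $d=2$; see also Han et al. (2026). These results do not need our condition on information shares. They concern location models with one unknown number per task, whereas we allow general likelihoods with one unknown *function* per task. For isotropic Gaussians, our curvature weights reduce to the estimating equation of Neyman and Scott (1948).

**Temperature.** The equality in expectation between a squared score and a Laplacian is the classical information identity. Reading temperature from the geometry of an energy surface is an idea from statistical mechanics (Rugh, 1997). Related quantities are used to diagnose samplers (Wenzel et al., 2020) and to calibrate the scale of a loss (Lyddon et al., 2019). We prove a concentration form of the identity, and show that it can drive training although it is only guaranteed near the unknown parameter. Our proofs also use random trace estimation (Hutchinson, 1989) and the coupling analysis of Langevin dynamics with inexact gradients (Dalalyan and Karagulyan, 2019).

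### 2.2 Preliminaries on ideal losses

Let $\theta^*\sim\mathcal N(0,\tau^2I_d)$. Given $\theta^*$, datasets $D_1,\dots,D_N$ are drawn independently from positive densities $p_i(D_i\mid\theta^*)$. The *ideal losses* and their regularized sum are
$$f_i(\theta)=-\log p_i(D_i\mid\theta),\qquad F(\theta)=\sum_i f_i(\theta)+\frac{\|\theta\|^2}{2\tau^2}.$$
The posterior is $\pi\propto e^{-F}$, with mean $\bar\theta$. The tasks share a true parameter, but their training losses generally conflict.

The learner receives $\ell_i=h_i\circ f_i$, where each $h_i$ is unknown, has a positive derivative, and may depend on the data. With $g_i=\nabla f_i$, the normalized gradient
$$u_i=\nabla\ell_i/\|\nabla\ell_i\|=g_i/\|g_i\|$$
does not depend on $h_i$.

Write $\mathrm{Risk}(\hat\theta)=\mathbb E\|\hat\theta-\theta^*\|^2$ and $\mathrm{Risk}^*=\mathrm{Risk}(\bar\theta)$. Every estimator, possibly randomized, satisfies
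$$\mathrm{Risk}(\hat\theta)=\mathrm{Risk}^*+\mathbb E\|\hat\theta-\bar\theta\|^2.\tag{1}$$

**Definition 1 (Price of invariance).** A method that maps $(\ell_1,\dots,\ell_N)$ to an estimate $\hat\theta$ is *invariant* if the law of its output is unchanged by the transformations $h_i$. Its *price* is $\mathrm{Risk}(\hat\theta)/\mathrm{Risk}^*$.

## 3 What do level sets reveal about the ideal losses?

**Assumption 1.** Each $f_i$ is $C^2$, and there are constants $L_i\ge\tau^{-2}$ such that $\|\nabla^2f_i(\theta)\|\le L_i$ for all $\theta$ and all data.

The learner does not know the $L_i$. Where $g_i\ne0$, the mean curvature of the level set of task $i$ is
$$H_i=\operatorname{div}u_i=\frac{\Delta f_i-u_i^\top(\nabla^2f_i)u_i}{\|g_i\|}.\tag{2}$$
It depends only on $u_i$, so it is invariant. Our first theorem, proved in Appendix A, shows that it estimates $\|g_i\|$.

**Theorem 1.** *Suppose Assumption 1 holds, and fix a task $i$. Let $M$ be a deterministic matrix such that $-M\preceq\nabla^2f_i\preceq M\preceq L_iI$ always holds, and put $r=\operatorname{tr}M/L_i$. Let $\theta$ be either $\theta^*$ or a draw from $\pi$. For $1\le\lambda\le r$, with probability at least $1-5e^{-\lambda}$ over $\theta$ and the data,*
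$$\big|\,\|g_i(\theta)\|^2-\Delta f_i(\theta)\big|\le8L_i\sqrt{r\lambda}.\tag{3}$$
*On this event, if $\Delta f_i(\theta)\ge L_ir/\kappa$ and $\lambda\le r/(16\kappa)^2$, then*
$$\|H_i(\theta)u_i(\theta)-g_i(\theta)\|\le18\kappa\sqrt{\lambda/r}\,\|g_i(\theta)\|.$$

One may always take $M=L_iI$ and $r=d$. A smaller $r$ is an effective dimension. The theorem allows any number of tasks and multimodal posteriors.

**Remark 1.** `DiBS` weights $u_i$ by the distance to the minimizer of task $i$. For spherical level sets, $H_i$ is $d-1$ *divided* by that distance. Bargaining treats a distant task as neglected, while estimation treats it as noisy.

## 4 Adapting curvature weights to multi-task learning

Theorem 1 applies at points that the learner has not yet found. Elsewhere the curvature gives the wrong scale, and wrong weights could move the iterate further away. We show that this feedback is weak when no task holds much of the information.

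**Notation.** Let $\mathcal V(x,\rho)$ be the closed ball of radius $\rho$ around $x$. Put
$$L=\sum_iL_i,\qquad\sigma=\sqrt{d/L}.$$
Integration by parts under $\pi$ gives $d=\mathbb E\langle\nabla F(\theta^*)-\nabla F(\bar\theta),\theta^*-\bar\theta\rangle$. Since $\nabla F$ is $2L$-Lipschitz,
$$\mathrm{Risk}^*\ge\sigma^2/2.\tag{4}$$

**Queries.** A *query* at $x$ draws a fresh probe $\zeta\sim\mathcal N(0,I)$. For every task it returns $u_i(x)$ and
$$w_i=\frac{d}{ds}\Big|_{s=0}\langle\zeta,u_i(x+s\zeta)\rangle,$$
which is an unbiased estimate of $H_i(x)$. If $g_i(x)=0$, we set $u_i=0$ and $w_i=0$. Every method built from queries is exactly invariant. An algorithm below stops if it would divide by zero.

> **Algorithm 1: `Curv-MTL`.** Input: $x_0$, $\kappa$, $\tau$, and a mode.
>
> 1. Query $x_0$ and set $\hat L=16\kappa\sum_iw_i^2/d$.
> 2. To *optimize*, set $\eta=1/(2\hat L)$, $T=\lceil144\kappa^2\log d\rceil$ and $\nu=0$. To *sample*, set $\eta=1/(d\hat L)$, $T=\lceil144\kappa^2d\log d\rceil$ and $\nu=1$.
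> 3. For $t=0,\dots,T-1$, query $x_t$, draw $\xi_t\sim\mathcal N(0,I)$, and set
> $$x_{t+1}=x_t-\eta\Big(\sum_iw_iu_i+x_t/\tau^2\Big)+\nu\sqrt{2\eta}\,\xi_t.$$
> 4. Return $x_T$.

**Assumption 2.** $N\le d$, and $L_i\le\delta L$ for every $i$.

This implies $d\ge N\ge1/\delta$. It permits many tasks that are far less informative than the rest.

**Definition 2 (Regularity).** The ideal losses are *$\kappa$-regular* on a set if, on that set,

- $\Delta f_i\ge L_id/\kappa$ for every $i$;
- each $\Delta f_i$ is Lipschitz with constant $\kappa L_i^{3/2}\sqrt d$;
- $\nabla^2F\succeq(L/\kappa)I$.

The second condition holds for every loss $\sum_j\phi_j(\langle a_j,\theta\rangle)$ with $\sum_ja_ja_j^\top\preceq L_iI$ and $|\phi_j'''|\le\kappa$, because $\sum_j\|a_j\|^4\le L_i^2d$.

Regular losses need not be convex. For example, let task $i$ observe each coordinate of $\sqrt{L_i}\theta^*$ with independent noise that is either standard Gaussian or has density proportional to $1/(1+z^2/2)$. The second derivative of $\log(1+z^2/2)$ lies in $[-1/8,1]$. Suppose each task is heavy-tailed in at most half of the coordinates, and in each coordinate the heavy-tailed tasks hold at most half of $L$. Then the losses are $3$-regular on $\mathbb R^d$.

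From here on, $\delta_0$, $c$ and $C$ are positive constants that depend only on $\kappa\ge1$, with $1/\delta_0$, $1/c$ and $C$ bounded by polynomials in $\kappa$. The next theorem is proved in Appendix C.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $\delta\le\delta_0$. Let $x_0$ be computed from the data and independent randomness. Let $\mathcal R$ be the event that $\|x_0-\theta^*\|\le\kappa\sigma$ and the ideal losses are $\kappa$-regular on $\mathcal B=\mathcal V(\theta^*,30\kappa\sigma)$. For each mode, on a possibly enlarged probability space, there is an event $\mathcal G\subseteq\mathcal R$ with $\mathbb P(\mathcal R\setminus\mathcal G)\le e^{-cd}$ such that the following holds.*

*(a) When optimizing, with $\theta_F$ the minimizer of $F$ on $\mathcal B$,*
$$\mathbb E\big[\|x_T-\theta_F\|^2\mathbf 1_{\mathcal G}\big]\le C\delta\sigma^2.$$

*(b) When sampling, there is a random vector $Y$, whose law given the data and $x_0$ is exactly $\pi$, with*
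$$\mathbb E\big[\|x_T-Y\|^2\mathbf 1_{\mathcal G}\big]\le C/L=C\sigma^2/d.$$

By (4), the error in (b), summed over all $d$ coordinates, is at most a constant times the average posterior variance of a *single* coordinate.

**Removing the warm start.** Curvature blows up near the minimizer of a task, which could let that task capture the iterate. We prevent this by clipping the few largest weights. Let $k=\lceil1568\kappa^3\rceil$, and let $\alpha$ be a small constant fixed in Appendix D.

> **Algorithm 2: Warm start.** Set $x=0$, and repeat the following $d$ times. Query $x$, let $\bar w_i$ be the smaller of $w_i$ and the $(k+1)$-st largest weight, and set
> $$x\leftarrow x-\alpha d\,\frac{\sum_i\bar w_iu_i}{\sum_i\bar w_i^2}.$$

**Assumption 3.** For all data, $\nabla^2f_i\succeq(L_i/\kappa)I$ on $\mathbb R^d$, and $\Delta f_i$ is Lipschitz with constant $\kappa L_i^{3/2}\sqrt d$.

Our main risk bound is proved in Appendix D.

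**Theorem 3.** *Suppose Assumptions 1–3 hold with $\delta\le\delta_0$ and $\tau^2L\le e^{cd}$. There is an invariant method, which knows only $\kappa$ and $\tau$ and makes at most $Cd^2\log d$ queries, such that*
$$\mathrm{Risk}(\hat\theta)\le\Big(1+\frac Cd\Big)\mathrm{Risk}^*.$$

The method runs Algorithm 2 and then averages $d$ projected samples from Algorithm 1. It is never told the form of the likelihoods. The benchmark is the best of all estimators, so it is at least as good as every tuned weighting of the ideal losses.

## 5 What must an invariant method pay?

The following lower bounds are proved in Appendix E.

**Theorem 4.** *There are models satisfying Assumptions 1 and 3 with the following properties.*

*(a) For all $d$ and $N$, there is a model with $\tau=1$ and $L_i=\kappa=2$ on which every invariant method has price at least $1+1/(400d)$.*

*(b) For $d\ge64$ and $s\ge1$, there are two models with $N=2$, $\kappa=1$ and $\tau^2=ds^2$ such that every invariant method has price at least $s^2/128-1$ on one of them.*

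*(c) Let $m\ge1$ be an integer, $s\ge1$, $N=m+16m^2$ and $d\ge\max\{N,64\}$. There is a model with $\kappa=1$, $\delta=1/m$ and $\tau^2L\le s^2N$ on which the `DiBS` solution has price at least $s^2/(40000m)$. The same bound holds for every estimator that returns a point with $\|\sum_iu_i\|\le1$, a condition met by all fixed points of `1-step DiBS-MTL`.*

Part (b) shows that a condition like Assumption 2 cannot simply be dropped. In part (c), fix $m\ge1/\delta_0$ and take $s^2=e^{cd}/N$. Theorem 3 then applies, while both direction-based solutions lose a factor exponential in $d$.

> **Takeaway from Sections 4 and 5.** For fixed $\kappa\ge2$ and large $d$, the best worst-case price on the class of Theorem 3 is $1+\Theta(1/d)$. Curvature weights attain it, and invariance alone does not.

## 6 Conclusion

When task losses are distorted log-likelihoods in high dimension, the curvature of their level sets reveals their correct scale. Under our assumptions, this lets an exactly invariant method match ideal training up to a factor $1+O(1/d)$, and this order is optimal.

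The results assume a well-specified shared parameter, full-batch gradients, and transformations applied to whole task losses. They average over the prior. The constants are large, and we report no experiments. Two questions remain open: the price with between three and $1/\delta_0$ informative tasks, and how to find a warm start for general nonconvex tasks.

## A Proof of Theorem 1

Throughout the appendices, $g_i^*=g_i(\theta^*)$ and $Q_i=\|g_i\|^2-\Delta f_i$.

**Proof sketch.** The likelihood integrates to one over the data, which makes the score sub-Gaussian. The posterior integrates to one over the parameter, and a change of variables along the gradient then bounds an exponential moment of $Q_i$.

*Proof.* A posterior draw and $\theta^*$ have the same joint law with the data, so take $\theta=\theta^*$. Write $f=f_i$, $g=g_i^*$ and $Q=Q_i(\theta^*)$.

For fixed $v$, we have $\mathbb E[e^{f(\theta)-f(\theta-v)}\mid\theta]=1$ and $f(\theta)-f(\theta-v)\ge\langle g,v\rangle-v^\top Mv/2$. Hence
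$$\mathbb E[e^{\langle v,g\rangle}\mid\theta]\le e^{v^\top Mv/2}.\tag{5}$$
Averaging over $v\sim\mathcal N(0,I/(2L_i))$ gives
$$\mathbb Ee^{\|g\|^2/(4L_i)}\le\det\big(I-M/(2L_i)\big)^{-1/2}\le2^{r/2}.$$
Thus $\|g\|^2\le6L_ir$ except with probability $e^{-r}$.

Given $D_i$ alone, $\theta$ has density proportional to $e^{-U}$, where $U=f+\|\cdot\|^2/(2\tau^2)$ and $\nabla^2U\preceq2L_iI$. For $|t|\le1/(2L_i)$, the map $\theta\mapsto\theta-t\nabla f(\theta)$ is a diffeomorphism of $\mathbb R^d$. Therefore
$$\mathbb E\big[e^{U(\theta)-U(\theta-tg)}\det(I-t\nabla^2f(\theta))\big]=1.$$
Put $P=\langle\theta,g\rangle/\tau^2$. Smoothness gives
$$U(\theta)-U(\theta-tg)\ge t(\|g\|^2+P)-t^2L_i\|g\|^2.$$
Since $\operatorname{tr}[(M-\nabla^2f)(M+\nabla^2f)]\ge0$, we have $\|\nabla^2f\|_F^2\le\|M\|_F^2\le L_i^2r$. The bound $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$ then gives
$$\log\det(I-t\nabla^2f)\ge-t\Delta f-t^2L_i^2r.$$
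Combining the last three displays,
$$\mathbb E\exp\big(t(Q+P)-t^2(L_i\|g\|^2+L_i^2r)\big)\le1.$$
Also, by (5) and $\tau^{-2}\le L_i$,
$$\mathbb Ee^{tP}\le\det(I-t^2M/\tau^2)^{-1/2}\le e^{t^2L_i^2r}.$$

Apply Markov's inequality to both bounds with $t=\pm\sqrt{\lambda/r}/(2L_i)$. Except with probability $4e^{-\lambda}+e^{-r}$,
$$|Q+P|\le5.5L_i\sqrt{r\lambda},\qquad|P|\le2.5L_i\sqrt{r\lambda}.$$
This proves (3).

Under the additional conditions, (3) gives $\|g\|^2\ge L_ir/(2\kappa)$. By (2),
$$\Big|\frac{H_i}{\|g\|}-1\Big|\le\frac{|Q|+L_i}{\|g\|^2}\le18\kappa\sqrt{\lambda/r}.\qquad\blacksquare$$

## B Estimates shared by the upper bounds

In Appendices B–D, Assumptions 1 and 2 hold and $\delta$ is small in terms of $\kappa$. Since $d\ge1/\delta$, the dimension is then large in terms of $\kappa$.

Fix $\epsilon=1/(900\kappa^2)$. For a query at $x$, define the probe error
$$e_i=w_i\|g_i(x)\|-\Delta f_i(x),$$
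with $e_i=0$ if $g_i(x)=0$. For $q\in\mathbb R^N$, write $|q|_*^2=\sum_iq_i^2/(L_id)$. Let $e=(e_i)$ and $Q=(Q_i)$.

**Lemma 1.** *Consider a run with at most $Cd\log d$ queries. With probability at least $1-e^{-cd}$, the following event $\mathcal T$ holds:*

- $\|\theta^*\|\le3\tau\sqrt d$;
- *the matrix $\Gamma$ with columns $g_i^*/\sqrt{L_id}$ satisfies $\|\Gamma\|\le7$;*
- *$|Q_i(\theta^*)|\le\epsilon L_id$ and $|e_i|\le\epsilon L_id$ for all tasks and queries.*

*Moreover, every query and every posterior draw $y$ satisfy*
$$\mathbb E|e|_*^2\le3L,\qquad\mathbb E\big[|Q(y)|_*^2\,\mathbf 1\{|Q_i(y)|\le L_id\text{ for all }i\}\big]\le320L.\tag{6}$$

*Proof.* The first item follows from $\mathbb P(\chi_d^2>6d)\le e^{-d}$.

For unit vectors $v$ and $a$, (5) and conditional independence show that $v^\top\Gamma a$ is sub-Gaussian with variance proxy $1/d$. The norm $\|\Gamma\|$ is at most twice the maximum of this quantity over $1/4$-nets of sizes $9^d$ and $9^N$. Hence
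$$\mathbb P(\|\Gamma\|>7)\le9^{2d}e^{-49d/8}\le e^{-d}.$$

Next, $w_i\|g_i\|=\zeta^\top A\zeta$, where $A$ is the symmetric part of $(I-u_iu_i^\top)\nabla^2f_i$. This matrix is independent of $\zeta$ and satisfies $\|A\|\le L_i$ and $|\operatorname{tr}A-\Delta f_i|\le L_i$. Thus $\mathbb Ee_i^2\le(2d+1)L_i^2$, which gives the first bound in (6).

The Gaussian quadratic form inequality (Boucheron et al., 2013, Example 2.12) gives
$$|\zeta^\top A\zeta-\operatorname{tr}A|\le2\|A\|(\sqrt{d\lambda}+\lambda)$$
except with probability $2e^{-\lambda}$. Use this inequality and (3) with $r=d$ and $\lambda=\epsilon^2d/64$. A union bound gives the third item.

Finally, integrating the tail bound (3) gives $\mathbb E\min\{Q_i(y)^2,64L_i^2d^2\}\le320L_i^2d$. This proves the second bound in (6). ∎

Two consequences of $\mathcal T$ will be used repeatedly. First,
$$\|\nabla F(\theta^*)\|\le7\sqrt{Ld}+3\sqrt d/\tau\le10L\sigma.\tag{7}$$
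Second, whenever $\Delta f_i(\theta^*)\ge L_id/\kappa$,
$$L_id/(2\kappa)\le\|g_i^*\|^2\le2L_id.\tag{8}$$

## C Proof of Theorem 2

**Proof sketch.** We couple the algorithm with the ideal Langevin diffusion started at $\theta^*$. That diffusion is a posterior draw at every time, so the curvature weights are accurate along its path. The additional error at the algorithm's iterate is at most $C\sqrt\delta L$ times the distance between the two paths. The strong convexity of $F$ absorbs it.

For a query at $x$, put $\mathrm{err}=\sum_i\big(w_iu_i-g_i(x)\big)$. Let $K=148\kappa^2$.

**Lemma 2.** *On $\mathcal R\cap\mathcal T$, we have $L\le\hat L\le144\kappa L$, and $|Q_i|\le2\epsilon L_id$ throughout $\mathcal B$. For every queried $x\in\mathcal B$ and every $y\in\mathcal B$,*
$$\|\mathrm{err}\|\le L\sigma/2,\tag{9}$$
$$\|\mathrm{err}\|\le K\big(|e|_*+|Q(y)|_*\big)+5\kappa K\sqrt\delta\,L\|x-y\|.\tag{10}$$

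*Proof.* On $\mathcal B$,
$$\|g_i(x)-g_i^*\|\le30\kappa L_i\sigma\le30\kappa\sqrt\delta\sqrt{L_id}.$$
For small $\delta$, (8) therefore gives
$$L_id/(4\kappa)\le\|g_i(x)\|^2\le4L_id.$$
It follows that $Q_i$ is Lipschitz on $\mathcal B$ with constant $5\kappa L_i^{3/2}\sqrt d$. Hence $|Q_i|\le(\epsilon+150\kappa^2\sqrt\delta)L_id\le2\epsilon L_id$. Since $\sum_iL_i^2\le\delta L^2$, we also get
$$|Q(x)-Q(y)|_*\le5\kappa\sqrt\delta\,L\|x-y\|.\tag{11}$$

By the definition of $e_i$,
$$w_iu_i=(1+a_i)g_i(x),\qquad a_i=\frac{e_i-Q_i(x)}{\|g_i(x)\|^2}.$$
Here $|a_i|\le12\kappa\epsilon\le1/2$. Thus $L_id/(16\kappa)\le w_i^2\le9L_id$, which gives the bounds on $\hat L$.

Using $\|\Gamma\|\le7$ and Cauchy–Schwarz,
$$\begin{aligned}\|\mathrm{err}\|&\le\Big\|\sum_ia_ig_i^*\Big\|+30\kappa\sigma\sum_i|a_i|L_i\\&\le(7+30\kappa)\Big(\sum_ia_i^2L_id\Big)^{1/2}\le K\,|e-Q(x)|_*.\end{aligned}$$
Now $|e-Q(x)|_*\le3\epsilon L\sigma$ gives (9), and (11) gives (10). ∎

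Put $\mu=L/\kappa$ and $\Phi(x)=x-\eta\nabla F(x)$. The update is
$$x_{t+1}=\Phi(x_t)-\eta\,\mathrm{err}_t+\nu\sqrt{2\eta}\,\xi_t.$$
On $\mathcal R\cap\mathcal T$ we have $\eta\le1/(2L)$ in both modes, so $\Phi$ is $(1-\eta\mu)$-Lipschitz on $\mathcal B$. For a random vector $X$, write $\|X\|_{\mathcal G}=(\mathbb E[\|X\|^2\mathbf 1_{\mathcal G}])^{1/2}$.

*Proof of (a).* Take $\mathcal G=\mathcal R\cap\mathcal T$. Optimality gives $\langle\nabla F(\theta_F),\theta_F-\theta^*\rangle\le0$. Strong convexity and (7) then give $\|\theta_F-\theta^*\|\le10\kappa\sigma$. So $\theta_F$ is interior to $\mathcal B$, and $\Phi(\theta_F)=\theta_F$.

While $x_t\in\mathcal B$,
$$\|x_{t+1}-\theta_F\|\le(1-\eta\mu)\|x_t-\theta_F\|+\eta\|\mathrm{err}_t\|.$$
By (9) and induction, $\|x_t-\theta_F\|\le11\kappa\sigma$, so every iterate lies in $\mathcal B$.

Apply (10) with $y=\theta^*$, and then (6). Since $d\ge1/\delta$,
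$$\|\mathrm{err}_t\|_{\mathcal G}\le C\sqrt L+C\sqrt\delta L\sigma\le C\sqrt\delta L\sigma.$$
On $\mathcal G$ we have $1/(288\kappa L)\le\eta\le1/(2L)$. Unrolling the recursion with Minkowski's inequality gives
$$\|x_T-\theta_F\|_{\mathcal G}\le11\kappa\sigma e^{-T/(288\kappa^2)}+C\sqrt\delta\sigma\le C\sqrt\delta\sigma.\qquad\blacksquare$$

*Proof of (b).* **Step 1: the coupling.** Let $W$ be a Brownian motion independent of $\theta^*$, the data, $x_0$ and all probes. The step size $\eta$ is determined by the data, $x_0$ and the first probe; set $\eta=0$ if the algorithm stops there. Otherwise, realize the algorithm's noise as $\sqrt\eta\,\xi_t=W_{(t+1)\eta}-W_{t\eta}$. Let
$$dY_s=-\nabla F(Y_s)\,ds+\sqrt2\,dW_s,\qquad Y_0=\theta^*.$$
Since $\nabla F$ is globally Lipschitz, this equation has a unique strong solution, and the solution preserves $\pi$.

Given the data, $x_0$ and the probes, $\theta^*$ has law $\pi$. Hence so does each $y_t=Y_{t\eta}$. We take $Y=y_T$. These points satisfy
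$$y_{t+1}=\Phi(y_t)+\sqrt{2\eta}\,\xi_t+b_t,\qquad b_t=\int_{t\eta}^{(t+1)\eta}\big(\nabla F(y_t)-\nabla F(Y_s)\big)\,ds.$$

Define $o_0=0$ and $o_{t+1}=(1-\eta L)o_t+\sqrt{2\eta}\,\xi_t$. Let $\mathcal G$ be the part of $\mathcal R\cap\mathcal T$ on which, for every $t\le T$,
$$\|o_t\|\le4\sigma,\qquad\sup_{0\le s\le\eta}\|W_{t\eta+s}-W_{t\eta}\|\le3\sqrt{\eta d}.$$
Given any value $0<\eta\le1/L$, the vector $o_t$ is centered Gaussian with covariance at most $(2/L)I$. So the first condition fails with probability at most $e^{-d}$. The same holds for the second, by Doob's inequality applied to $\exp(\|W_s\|^2/(4\eta))$. With Lemma 1, this gives $\mathbb P(\mathcal R\setminus\mathcal G)\le e^{-cd}$.

**Step 2: both paths stay in $\mathcal B$.** Put $z_t=y_t-o_t$. We claim that on $\mathcal G$,
$$\|z_t-\theta^*\|\le23\kappa\sigma,\qquad\|x_t-y_t\|\le\kappa\sigma.$$
Both bounds hold at $t=0$. If they hold at $t$, then $z_t$, $y_t$ and $x_t$ lie in $\mathcal B$, and $\|\nabla F(y_t)\|\le64\kappa L\sigma$.

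Let $\Omega$ be the maximum of $\|Y_s-y_t\|$ over this step. Then
$$\Omega\le\eta(64\kappa L\sigma+2L\Omega)+3\sqrt{2\eta d}.$$
Since $\eta\le1/(Ld)$ and $d$ is large, $\Omega\le5/\sqrt L$. Therefore
$$\|b_t\|\le10\eta\sqrt L\le\eta L\sigma/2.\tag{12}$$

Now
$$z_{t+1}=\Phi(z_t)+\eta\big(\nabla F(z_t)-\nabla F(y_t)+Lo_t\big)+b_t.$$
The middle term has norm at most $12\eta L\sigma$. With (7) and (12), this gives
$$\|z_{t+1}-\theta^*\|\le(1-\eta\mu)\|z_t-\theta^*\|+23\eta L\sigma.$$
Also,
$$\|x_{t+1}-y_{t+1}\|\le(1-\eta\mu)\|x_t-y_t\|+\eta\|\mathrm{err}_t\|+\|b_t\|.\tag{13}$$
By (9) and (12), the last two terms sum to at most $\eta L\sigma$. Since $L\sigma=\mu\kappa\sigma$, both bounds hold at $t+1$.

**Step 3: contraction.** Take $\delta$ so small that $5\kappa K\sqrt\delta L\le\mu/2$. Insert (10) with $y=y_t$ into (13). Writing $e^{(t)}$ for the probe errors at step $t$,
$$\|x_{t+1}-y_{t+1}\|\le\Big(1-\frac{\eta\mu}2\Big)\|x_t-y_t\|+\eta\big(K|e^{(t)}|_*+K|Q(y_t)|_*+10\sqrt L\big).$$
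The point $y_t$ is a posterior draw, and $|Q_i(y_t)|\le L_id$ on $\mathcal G$. By (6), the last bracket has $\|\cdot\|_{\mathcal G}$-norm at most $C\sqrt L$.

On $\mathcal G$ we have $1/(144\kappa Ld)\le\eta\le1/(Ld)$. Unrolling gives
$$\|x_T-y_T\|_{\mathcal G}\le\kappa\sigma e^{-T/(288\kappa^2d)}+C/\sqrt L\le C/\sqrt L.\qquad\blacksquare$$

## D Proof of Theorem 3

**Proof sketch.** A task can have an abnormally large weight only if the current error is aligned with its score at $\theta^*$. The bound on $\Gamma$ permits this for at most $k$ tasks at a time, and clipping limits their influence. The other tasks pull the iterate toward $\theta^*$.

**Lemma 3.** *Suppose Assumption 3 holds. For a suitable $\alpha$, on $\mathcal T$, every step $x\mapsto x^+$ of Algorithm 2 almost surely satisfies*
$$\|x^+-\theta^*\|\le\max\{(1-c)\|x-\theta^*\|,\;C\sigma\}.$$

*Proof.* Let $R=\|x-\theta^*\|$. It is almost surely positive, because $\theta^*$ has a density given the data and probes. Define
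$$n=\frac{x-\theta^*}R,\quad\beta_i=\frac{\langle g_i^*,n\rangle}{\sqrt{L_id}},\quad\rho_i=R\sqrt{\frac{L_i}d},\quad\gamma_i=\frac{\|g_i(x)\|}{\sqrt{L_id}}.$$
Then $\sum_i\beta_i^2\le49$. With $s=(2\kappa)^{-1/2}$, smoothness, (8) and strong convexity give
$$s-\rho_i\le\gamma_i\le\sqrt2+\rho_i,\qquad\gamma_i\langle u_i,n\rangle\ge\beta_i+\rho_i/\kappa.\tag{14}$$

Call task $i$ *ordinary* if $|\beta_i|\le s/(4\kappa)$. At most $49(4\kappa/s)^2\le k$ tasks are not ordinary. For an ordinary task, (14) gives $\gamma_i\ge s/2$ if $\rho_i\le s/2$, and $\gamma_i\ge\rho_i/(2\kappa)$ otherwise. In both cases,
$$\gamma_i\ge c(1+\rho_i).$$

Put $z_i=Rw_i/d$ and $\bar z_i=R\bar w_i/d$. If $g_i(x)\ne0$, then $w_i\|g_i(x)\|$ lies in $[L_id/(2\kappa),2L_id]$, so
$$\frac{\rho_i}{2\kappa\gamma_i}\le z_i\le\frac{2\rho_i}{\gamma_i}.\tag{15}$$
Thus all weights are nonnegative, and ordinary tasks satisfy $c\min\{1,\rho_i\}\le z_i\le C$. One of the $k+1$ largest weights belongs to an ordinary task, so $\bar z_i\le C$ for every $i$.

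Let $V=\sum_i\bar z_iu_i$ and $Z^2=\sum_i\bar z_i^2$. The step is
$$x^+=x-\alpha RV/Z^2.$$
We need three estimates.

*Alignment.* For ordinary tasks, (14) and (15) give
$$\langle u_i,n\rangle\ge\bar z_i/(2\kappa)-C|\beta_i|.$$
After enlarging $C$, this also holds for the other tasks, since they have $|\beta_i|>s/(4\kappa)$, $\bar z_i\le C$ and $\langle u_i,n\rangle\ge-1$. Multiplying by $\bar z_i$ and summing,
$$\langle V,n\rangle\ge Z^2/(2\kappa)-CZ.\tag{16}$$

*Length.* Let $J$ be the set of ordinary, unclipped tasks. At most $2k$ tasks lie outside $J$, and they contribute at most $\sqrt{2k}Z$ to $\|V\|$. For $i\in J$, the vector $u_i$ differs from $g_i^*/(\gamma_i\sqrt{L_id})$ by at most $\rho_i/\gamma_i\le2\kappa z_i$. Since $\|\Gamma\|\le7$ and $\gamma_i\ge c$ on $J$,
$$\|V\|\le C(Z+Z^2).\tag{17}$$

*Total weight.* We have $\min\{1,\rho_i^2\}\ge(L_i/L)\min\{1/\delta,R^2/\sigma^2\}$ and $\sum_{i\in J}L_i/L\ge1-2k\delta\ge1/2$. Hence
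$$Z^2\ge c\min\{1/\delta,R^2/\sigma^2\}.\tag{18}$$

By (16)–(18), there are constants $A,C_1\ge1$ with the following property. If $\delta\le A^{-2}$ and $R\ge A\sigma$, then $\langle V,n\rangle\ge Z^2/(4\kappa)$ and $\|V\|\le C_1Z^2$. With $\alpha=1/(4\kappa C_1^2)$, this gives
$$\|x^+-\theta^*\|^2\le\big(1-\alpha/(4\kappa)\big)R^2.$$
If instead $R<A\sigma$, then (18) gives $Z\ge cR/\sigma$. By (17), the step has length at most $CR(1+1/Z)\le C\sigma$. ∎

*Proof of Theorem 3.* On $\mathcal T$, Algorithm 2 starts at distance at most $3\tau\sqrt d=3\sigma\sqrt{\tau^2L}$ from $\theta^*$. Take the constant in the hypothesis $\tau^2L\le e^{cd}$ small enough. By Lemmas 1 and 3, the output $x_0$ then satisfies $\|x_0-\theta^*\|\le\kappa'\sigma$, except with probability exponentially small in $d$. Here $\kappa'\ge\kappa$ depends only on $\kappa$.

By Assumption 3, the losses are $\kappa'$-regular everywhere. Run the sampling mode of Algorithm 1 from $x_0$ with parameter $\kappa'$, and let $\tilde x$ be the projection of its output onto $\mathcal V(0,3\tau\sqrt d)$. Let $\hat\theta$ be the average of $d$ conditionally independent copies of $\tilde x$. This takes at most $Cd^2\log d$ queries.

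Take $Y$ and $\mathcal G$ from Theorem 2(b). The marginal law of $Y$ is the prior. On $\mathcal G\cap\{\|Y\|\le3\tau\sqrt d\}$, projection does not increase the distance to $Y$. The complement of this event has exponentially small probability, and there we apply Cauchy–Schwarz with $\mathbb E\|Y\|^4\le3\tau^4d^2$. For some $c'>0$ depending only on $\kappa$,
$$\mathcal E:=\mathbb E\|\tilde x-Y\|^2\le C/L+C\tau^2d\,e^{-c'd}.$$
Requiring $c\le c'/2$ in the hypothesis gives $\mathcal E\le C/L$.

Given the data and $x_0$, the mean of $Y$ is $\bar\theta$. The conditional bias–variance decomposition and Jensen's inequality give
$$\mathbb E\|\hat\theta-\bar\theta\|^2\le\mathcal E+\frac1d\,\mathbb E\|\tilde x-\bar\theta\|^2\le\mathcal E+\frac{2\mathcal E+2\,\mathrm{Risk}^*}d.$$
By (4), this is at most $(C/d)\,\mathrm{Risk}^*$. Equation (1) completes the proof. ∎

## E Proof of Theorem 4

In every model below, $D_i=(\omega_i,X_i)$, where $X_i=\theta^*+Z_i$ and $Z_i\sim\mathcal N(0,I/\omega_i)$. Up to an additive constant,
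$$f_i(\theta)=\omega_i\|\theta-X_i\|^2/2.$$
The output of an invariant method therefore depends only on $X=(X_i)$ and the method's own randomness.

*Proof of (a).* Let $a=d^{-1/2}$, and let the $\omega_i$ be independent and uniform on $\{1,1+a\}$. With $\Lambda=1+\sum_i\omega_i$,
$$\bar\theta-\theta^*=\frac{\sum_i\omega_iZ_i-\theta^*}\Lambda,\qquad\mathrm{Risk}^*=d\,\mathbb E\Lambda^{-1}\le\frac dN.$$

Put
$$\varepsilon_i=\omega_i-\mathbb E[\omega_i\mid Z_i],\qquad V=\sum_i\varepsilon_iZ_i,\qquad q=\mathbb E[\varepsilon_1^2\|Z_1\|^2].$$
Then $\mathbb E[V\mid\theta^*,X]=0$ and $\mathbb E\|V\|^2=Nq$. Changing the sign of $Z_i$ preserves both the joint law and $\varepsilon_i$, so cross terms vanish and
$$\mathbb E\langle V,\bar\theta-\hat\theta\rangle=\mathbb E\langle V,\bar\theta-\theta^*\rangle=\sum_i\mathbb E\Big[\varepsilon_i\|Z_i\|^2\frac{\omega_i}\Lambda\Big].$$
Condition on $Z_i$ and on $S=\Lambda-\omega_i\in[N,2N-1]$. On the two possible values of $\omega_i$, the function $\omega_i/\Lambda$ is affine with slope
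$$\frac S{(S+1)(S+1+a)}\ge\frac1{6N}.$$
The sum is therefore at least $q/6$. By Cauchy–Schwarz,
$$\mathbb E\|\hat\theta-\bar\theta\|^2\ge q/(36N).$$

It remains to bound $q$. Let $p$ and $p'$ be the two conditional densities of $Z_1$. Cauchy–Schwarz gives
$$q=\frac{a^2}2\int\frac{pp'}{p+p'}\|z\|^2\,dz\ge\frac{a^2}{4d}\Big(\int\sqrt{pp'}\,\|z\|^2\,dz\Big)^2.$$
The last integral equals
$$\Big(\frac{1+a}{(1+a/2)^2}\Big)^{d/4}\frac d{1+a/2}\ge\Big(1-\frac1{4d}\Big)^{d/4}\frac{2d}3\ge0.6d.$$
Thus $q\ge0.09$, and the excess risk in (1) is at least $1/(400N)\ge\mathrm{Risk}^*/(400d)$. ∎

*Proof of (b).* In model $j\in\{1,2\}$, task $j$ has precision $1$ and the other task has precision $s^{-2}$. Take $L_i=\omega_i$. In both models $\mathrm{Risk}^*\le d$.

The two Gaussian laws of $X$ have Kullback–Leibler divergence
$$\frac d2\cdot\frac{(s^2-1)^2}{\tau^2(1+s^2)+s^2}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Consider which of $X_1$ and $X_2$ is closer to $\hat\theta$. It follows that for some $j$, with probability at least $1/4$ under model $j$,
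$$\|\hat\theta-X_j\|\ge\|X_1-X_2\|/2.$$
By Chebyshev's inequality, $\|X_1-X_2\|^2\ge ds^2/2$ except with probability $8/d\le1/8$. In model $j$ we therefore have
$$ds^2/64\le\mathbb E\|\hat\theta-X_j\|^2\le2\,\mathrm{Risk}(\hat\theta)+2d,$$
which gives the claim. ∎

*Proof of (c).* Let $m$ tasks have precision $1$, and let $n=16m^2$ noisy tasks have precision $s^{-2}$. Take $\tau=s$ and $L_i=\omega_i$. Then $\mathrm{Risk}^*\le d/m$.

The `DiBS` field is $\sum_i\|x-X_i\|u_i(x)=\sum_i(x-X_i)$. Its only zero is the unweighted mean of the $X_i$, whose risk is at least $ns^2d/N^2\ge s^2d/(19m^2)$. This proves the claim for `DiBS`.

For the second claim, define, with both sums over the noisy tasks,
$$U=\sum u_i(\theta^*),\qquad S=\sum1/\|Z_i\|.$$
The terms of $U$ are independent and uniform on the unit sphere. So $\|U\|^2$ has mean $n$ and variance at most $2n^2/d$, and $\|U\|\ge3m$ with probability at least $3/4$. Also $\mathbb ES\le n/(s\sqrt{d-2})$, so $S\le4n/(s\sqrt{d-2})$ with probability at least $3/4$.

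Suppose both events hold, and let $x$ satisfy $\|\sum_iu_i(x)\|\le1$. Since $\|u_i(x)-u_i(\theta^*)\|\le2\|x-\theta^*\|/\|Z_i\|$,
$$3m\le\|U\|\le1+m+2S\|x-\theta^*\|.$$
Hence, with probability at least $1/2$, every such point satisfies
$$\|x-\theta^*\|\ge\frac{s\sqrt{d-2}}{128m}.$$
The price is therefore at least $s^2(d-2)/(2\cdot128^2md)\ge s^2/(40000m)$. ∎
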